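\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathop{\bf Pr\/}\nolimits}
\newcommand{\E}{\mathop{\bf E\/}\nolimits}
\newcommand{\Var}{\mathop{\bf Var\/}\nolimits}
\newcommand{\reals}{\mathbb R}
\newcommand{\calA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\Heavy}{\mathrm{Heavy}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Optimal Replicable Bandits}
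\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm is $\rho$-replicable if two executions with a common seed and independent rewards play identical sequences of arms with probability at least $1-\rho$. We determine the best possible regret of such algorithms, up to absolute constants, in three standard settings. For $K$ arms with a unique optimum and sufficiently long horizons, the optimal gap-dependent guarantee is $(\log T+K/\rho^2)\sum_j 1/\Delta_j$. The minimax regret for $K$ arms and long horizons is $K^{3/4}(1+\rho^2\log K)^{1/4}\sqrt T/\rho$, and we also identify it for all shorter horizons. Both sides of this estimate improve on earlier work by a factor $K^{1/4}$. For $d$-dimensional linear bandits with an arbitrary action set, the minimax regret for $T\ge d^3/\rho^2$ is $d^{3/2}\sqrt T/\rho$, where the previous upper bound was $\wt O(d^3\sqrt T/\rho)$. For linear bandits with $K$ actions we obtain $O((d\log K)^{3/4}\sqrt T/\rho)$, with an optimal power of $d$. The upper bounds hold for every $\rho$ and are information-theoretic. The lower bounds hold for $\rho\le 1/128$.
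\end{abstract}

\section{Introduction}

An adaptive experiment is hard to repeat. Each measurement influences the choice of the next, so two laboratories that follow one protocol on one population can end up performing quite different experiments. Impagliazzo, Lei, Pitassi and Sorrell \cite{ILPS} made replicability a formal property of learning algorithms. Esfandiari, Kalavasis, Karbasi, Krause, Mirrokni and Velegkas \cite{EKKKMV} carried it over to stochastic bandits and showed that it is compatible with small regret. They left open the correct dependence on the number of arms and on the dimension, which is the subject of this paper.

In a multi-armed bandit (MAB) there are $K\ge2$ arms and $T\ge2$ rounds. Arm $a$ has an unknown reward distribution on $[0,1]$ with mean $\mu_a$. In round $t$, an algorithm $\mathbb A$ chooses an arm $a_t$ as a function of its past observations and a random seed $\xi$. It then observes a fresh sample from that arm.

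\begin{definition}[Replicable Bandit Algorithm \cite{EKKKMV}]
An algorithm is $\rho$-replicable if, on every instance, two executions with the same seed $\xi$ and independent rewards produce the same sequence $(a_1,\dots,a_T)$ with probability at least $1-\rho$. The probability is over the seed and both sets of rewards.
\end{definition}

The gap of arm $a$ is $\Delta_a=\max_b\mu_b-\mu_a$, and the regret is $R_T=\sum_{t\le T}\Delta_{a_t}$. Let $H_\Delta=\sum_{a:\Delta_a>0}1/\Delta_a$. The main MAB theorem of \cite{EKKKMV} gives expected regret $O(K^2\rho^{-2}\log(KT)H_\Delta)$. For linear bandits with infinitely many actions, the same paper gives $\wt O(d^4\sqrt T/\rho^2)$. Both bounds have since been improved. However, logarithmic factors still separate the known gap-dependent bounds, and polynomial factors separate the known worst-case bounds. We therefore ask:
\begin{center}
\emph{How much regret does replicability cost?}
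\end{center}
Table~\ref{tab} lists the answers. Without replicability, the minimax rates are $K^{1/2}\sqrt T$ for MAB and $d\sqrt T$ for linear bandits. With it, the exponents become $3/4$ and $3/2$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|p{2.1cm}|p{3.7cm}|p{2.5cm}|p{4.1cm}|c|}
\hline
\multicolumn{5}{|c|}{\texttt{Overview of the Bounds}}\\ \hline
\texttt{Setting}&\texttt{Earlier upper}&\texttt{Earlier lower}&\texttt{This paper}&\texttt{Thm.}\\ \hline
MAB, gaps&
$\frac{K\log^2T\log^3(KT/\rho)}{\rho^2}H_\Delta$ \cite{DB}&
$\frac{K}{\rho^2\log K}H_\Delta$ \cite{DB}&
$\Theta\big((\log T+\frac K{\rho^2})H_\Delta\big)$&
\ref{thm:gap}, \ref{thm:gaplower}\\ \hline
MAB, minimax&
$\wt O(K\sqrt T/\rho)$ \cite{DB}$^*$&
$\sqrt{KT}/\rho$ \cite{DB}$^*$&
$\Theta\big(\frac{K^{3/4}(1+\rho^2\log K)^{1/4}\sqrt T}{\rho}\big)$&
\ref{thm:minimax}\\ \hline
Linear, $K$~arms&
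$\wt O(dK\sqrt T/\rho)$ \cite{KIYK}&
$\sqrt{dT}$ \cite{LS}$^\dagger$&
$O\big(\frac{(d\log K)^{3/4}\sqrt T}{\rho}\big)$, $\Omega\big(\frac{d^{3/4}\sqrt T}{\rho}\big)$&
\ref{thm:finite}\\ \hline
Linear, any~set&
$\wt O(d^3\sqrt T/\rho)$ \cite{DGSB}&
$d\sqrt T$ \cite{LS}$^\dagger$&
$\Theta(d^{3/2}\sqrt T/\rho)$&
\ref{thm:infinite}\\ \hline
\end{tabular}
\caption{Expected regret for sufficiently large $T$. The first row assumes a unique optimal arm. Entries marked $*$ are not stated in \cite{DB}, but follow from its analysis by optimizing the gap. Entries marked $\dagger$ hold without replicability. Logarithms are natural, and $C,c>0$ denote absolute constants that may change from line to line.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Replicable Bandits.}
Komiyama, Ito, Yoshida and Koshino \cite{KIYK} separated the cost of replicability from the $\log T$ term. They obtained regret $O((\log T+K^2\rho^{-2}\log(K\log(T)/\rho))H_\Delta)$, a worst-case bound $\wt O(K^{3/2}\sqrt T/\rho)$, and a lower bound for two arms.

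The closest work to ours is by Deb and Banerjee \cite{DB}. Write $0=\Delta_{(1)}<\Delta_{(2)}\le\dots\le\Delta_{(K)}$ for the sorted gaps. They prove the upper bound $O(\rho^{-2}\log^2T\log^3(KT/\rho)\sum_{j\ge2}j/\Delta_{(j)})$ and the lower bound $\Omega(KH_\Delta/(\rho^2\log K))$. The linear dependence on $K$ in the first row of Table~\ref{tab} is thus their discovery. Our contribution to that row is to remove every extraneous logarithm on both sides. Our lower bounds use three ideas from their paper: smoothing around the most likely action sequence, the orthogonality of the scores of different arms along a fixed sequence, and raising one arm at a time above a common base instance.

For linear bandits, Deb, Ghai, Singh and Banerjee \cite{DGSB} give an optimistic algorithm with regret $\wt O((d+d^3/\rho)\sqrt T)$, in a model that also lets the action set vary with time. Other variants include constrained bandits \cite{BGSCM}, online learning \cite{ABB} and list replicability \cite{CPVWY}.

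\paragraph{Replicable Estimation and Selection.}
Correlated sampling \cite{KT,AS} is a standard way to turn closeness of output distributions into equality of outputs \cite{GKM,BGH}. Karbasi, Velegkas, Yang and Zhou \cite{KVYZ} combined it with Gaussian noise to estimate many means at once, and our linear elimination step uses that combination. Hopkins et al.\ \cite{HIKLY} study the cost of replicable mean estimation in high dimension. Selecting one good arm is known to be much cheaper than estimating all arms \cite{HLYY,BBEGH}. In particular, correlated sampling from the exponential mechanism \cite{MT}, which we use for linear bandits, is an existing idea; see \cite{GKM,HLYY}.

\paragraph{Bandit and Statistical Techniques.}
We refer to \cite{LS} for the classical theory. Phased elimination with phase-dependent confidence levels appears in \cite{AO}. A non-replicable $O(d\sqrt T)$ bound without logarithms was recently proved in \cite{AE}. Our rule for discarding arms has the form of the Benjamini--Hochberg step-up procedure \cite{BH}. Our MAB selector is a variant of following the perturbed leader \cite{KV}. The experimental design is a volumetric spanner \cite{HK,BMV}, and the lower bound for large action sets adapts the integration by parts behind the van Trees inequality \cite{GL}.

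\section{Replicability and Smoothness}

Our upper and lower bounds rest on the two directions of one principle: a decision is replicable when its distribution changes slowly with the data. We record both directions here.

\subsection{Warm-up I: Smooth Decisions Can Be Replicated}

\begin{proposition}[Correlated Sampling {\cite[Proposition 4]{AS}}]\label{prop:cs}
Let $\Omega$ be a finite set with counting measure, or $\reals^r$ with Lebesgue measure. There are a random seed $\zeta$ and a map $\CS$ such that, for all probability densities $p,p'$ on $\Omega$, the variable $\CS(p;\zeta)$ has law $p$ and
\[
\Pr[\CS(p;\zeta)\ne\CS(p';\zeta)]\le2\TV(p,p').
\]
\end{proposition}

Every call to $\CS$ below uses a fresh part of the shared seed. Throughout, $Z=(Z_i)$ has independent coordinates with density $\psi(z)=\cos^2(\pi z/2)$ on $[-1,1]$. After the arms of a set $A$ have been sampled, $\wh\mu_i$ denotes an empirical mean and $\wh\Delta_i=\max_{j\in A}\wh\mu_j-\wh\mu_i$ an empirical gap. Primes refer to a second execution. The following elementary facts are proved in Appendix~\ref{app:noise}.

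\begin{lemma}[Bounded Noise]\label{lem:noise}
(i) For all vectors $y,y'$, we have $\TV(y+Z,y'+Z)\le2\|y-y'\|_2$.

(ii) Suppose two executions each draw $n$ fresh rewards in $[0,1]$ from every arm of $A$. Then $\E(\wh\Delta_i-\wh\Delta_i')^2\le5/n$ for every $i\in A$.
\end{lemma}

Consequently, one batch of $K$ elimination decisions at accuracy $\eps$ can be replicated with about $K/(\rho\eps)^2$ pulls per arm. Using this in every batch is wasteful in two ways. Dividing $\rho$ among the batches costs logarithmic factors, which we remove in Section~\ref{sec:gap}. Continuing to eliminate down to the final accuracy costs a factor $K^{1/4}$ in the worst case, which we remove in Section~\ref{sec:minimax}.

\subsection{Warm-up II: Replicable Algorithms Are Smooth}

Let $\calA\subset\reals^k$ be finite and let $\Theta\subseteq\reals^k$ be open. In the \emph{Gaussian model}, action $a$ has reward law $N(\ip a\theta,1)$. In the \emph{Bernoulli model}, it has a Bernoulli reward with mean $1/2+\ip a\theta$, and we require $|\ip a\theta|\le1/4$ on $\Theta$. For a sequence $s=(a_1,\dots,a_T)$, let $V_s=\sum_ta_ta_t^\top$ and $\|v\|_{V_s}^2=v^\top V_sv$. Let $P_\theta(s)$ be the probability that the algorithm plays $s$.

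\begin{lemma}[Smoothing]\label{lem:smooth}
In either model, suppose that $\mathbb A$ is $\rho$-replicable for every $\theta\in\Theta$. There are continuously differentiable functions $\theta\mapsto q_\theta(s)$, one for each $s\in\calA^T$, such that for every $\theta\in\Theta$:
\begin{enumerate}
\item[(i)] $0\le q_\theta(s)\le2P_\theta(s)$ and $1-4\rho\le\sum_sq_\theta(s)\le1$;
\item[(ii)] for every family of vectors $(v_s)$,
\[
\sum_s|\ip{\nabla_\theta q_\theta(s)}{v_s}|\le30\rho\,\max_s\|v_s\|_{V_s}.
\]
\end{enumerate}
\end{lemma}

The lemma is a coordinate-free form of the smoothing argument of \cite{DB}, and its proof is in Appendix~\ref{app:smooth}. The direction $v_s$ may depend on $s$. We can therefore test each action sequence in directions that this particular sequence has explored little.

\section{Optimal Gap-Dependent Regret for Replicable Bandits}\label{sec:gap}

A few moderately bad arms among many good ones add little to the regret of a batch. Deciding whether to discard them does, however, put replicability at risk. Algorithm~\ref{alg:lazy} postpones such decisions until the arms in question are either numerous or very bad.

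Given an active set $A$ and scores $y\in[0,\infty)^A$, call $B\subseteq A$ \emph{$\eps$-heavy} if
\[
y_i\ge\eps\sqrt{|A|/|B|}\qquad\text{for all }i\in B.
\]
The empty set is $\eps$-heavy, and so is any union of $\eps$-heavy sets. Hence there is a largest one, which we denote by $\Heavy_A(y,\eps)$. For a sufficiently large absolute constant $C_0$, put
\[
w(m)=m\log^3(e^3K/m),\qquad \beta(m)=C_0\big(\log T+w(m)/\rho^2\big).
\]
On $[1,K]$ the function $w$ is nondecreasing, so $27\le w(m)\le27K$. Also, $\beta(m)/m$ is nonincreasing. All our algorithms stop as soon as they have made $T$ pulls.

\begin{algorithm}[ht]
\caption{Lazy Replicable Elimination (Theorem~\ref{thm:gap})}\label{alg:lazy}
\begin{algorithmic}[1]
\State \texttt{Input:} $K$, $T$, $\rho$
\State $A_1\gets[K]$
\For{$\ell=1,2,\dots$}
\State $\eps_\ell\gets2^{-\ell}$, \ $m_\ell\gets|A_\ell|$, \ $n_\ell\gets\lceil\beta(m_\ell)/\eps_\ell^2\rceil$
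\State Pull each arm of $A_\ell$ exactly $n_\ell$ times, in order of index
\State Compute the empirical gaps $\wh\Delta_i$, $i\in A_\ell$, from this batch alone
\State $p\gets$ the law, over $Z$, of $\Heavy_{A_\ell}(Y,\eps_\ell)$, where $Y_i=2^{Z_i}\wh\Delta_i$
\State $D_\ell\gets\CS(p)$, \ $A_{\ell+1}\gets A_\ell\setminus D_\ell$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gap}
For all $K,T\ge2$ and $\rho\in(0,1]$, Algorithm~\ref{alg:lazy} is $\rho$-replicable. On every instance with a unique optimal arm,
\[
\E[R_T]\le C\sum_{j=2}^K\frac{\log T+w(j)/\rho^2}{\Delta_{(j)}}\le27C\left(\log T+\frac K{\rho^2}\right)H_\Delta.
\]
On an instance with $K_0$ optimal arms, $\E[R_T]\le CK_0(\log T+K/\rho^2)H_\Delta$.
\end{theorem}

Up to a constant, the first bound is at most the rank-weighted bound of \cite{DB} on every instance. The bound for tied optima is at most that of \cite{EKKKMV} for every $K_0$.

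The proof is in Appendix~\ref{app:gap}. Its main point is the following. If the fate of $u$ out of $m$ active arms is in doubt, then the batch separates two executions with probability $O(u/\sqrt{m\beta(m)})$. At least $u/2$ arms then leave within six batches. The risk can thus be charged to departing arms, and the number of batches never enters the sum.

The matching lower bound comes from the next proposition, which we also use in Sections~\ref{sec:minimax} and~\ref{sec:linear}. It is proved in Appendix~\ref{app:hard}.

\begin{proposition}[Hard Prior]\label{prop:hard}
Let $k=K-1$, $\lambda=\rho^{-2}+\log K$, $\rho\le1/128$ and $0<\eps\le\gamma\le1/5$. Consider the actions $\{0,-e_1,\dots,-e_k\}$ in the Bernoulli or the Gaussian model. There is a prior on $\theta\in[-\gamma,\gamma]^k$ under which the optimal arm is almost surely unique and $\E[H_\Delta]\le3k/\gamma+2\sqrt k/\eps$, with the following property. Every algorithm that is $\rho$-replicable on a neighborhood of $[-\gamma,\gamma]^k$ has prior-averaged regret at least
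\[
c\min\left\{\frac{k\lambda\gamma}{\eps^2},\ \frac{k^2}{\rho^2\gamma},\ T\eps\right\}.
\]
\end{proposition}

The three terms correspond to the three options of the algorithm. It can explore all arms to accuracy $\eps$. It can replicably identify the arms with gap of order $\gamma$ and avoid them. Or it can risk missing an arm that is better by $\eps$.

\begin{theorem}\label{thm:gaplower}
Let $\rho\le1/128$ and $T\ge K^{5/2}/\rho^2$. Every $\rho$-replicable algorithm has a Bernoulli instance with a unique optimal arm on which
\[
\E[R_T]\ge c\left(\log T+\frac K{\rho^2}\right)H_\Delta.
\]
\end{theorem}

The short deduction is given in Appendix~\ref{app:gaplower}.

\section{Minimax Regret for Replicable Bandits}\label{sec:minimax}

Elimination replicates a set of arms, whereas committing requires only one arm. Selecting one arm therefore takes far fewer pulls. Those pulls are costly, however, if bad arms are still present. Algorithm~\ref{alg:fs} eliminates down to an intermediate accuracy $\tau$ and then selects at a much finer accuracy $\eps$. Ignoring logarithms, its regret is
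\[
\frac{K^2}{\rho^2\tau}+\frac{K\tau}{\rho^2\eps^2}+T\eps .
\]
The choice $\tau=\sqrt K\eps$ balances the first two terms, and optimizing $\eps$ then gives $K^{3/4}\sqrt T/\rho$.

We state the method in a form that also covers linear bandits. The action set is finite and all gaps are at most $2$. The integer $d$ is the dimension, with $d=K$ for MAB. Write $\mu(A)=\max_{a\in A}\mu_a$. A \emph{routine} on a set $A$ pulls only arms of $A$, on a schedule determined by its input and its seed. It is $\alpha$-replicable if two runs with the same input and seed, and independent rewards, return the same output with probability at least $1-\alpha$.

\begin{definition}[Filter and Selector]
A \emph{filter of cost $F$} takes a set $A$ and $\eps,\alpha,\delta\in(0,1]$. It is an $\alpha$-replicable routine that makes at most $F\log(e/\delta)/(\alpha\eps)^2$ pulls and returns a nonempty $A'\subseteq A$. With probability at least $1-\delta/d$ it \emph{succeeds}, meaning that $\mu(A')=\mu(A)$ and $\mu_a\ge\mu(A)-\eps$ for all $a\in A'$.

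A \emph{selector of cost $S$} takes a set $A$ and $\eps\in(0,1]$. It is a $(\rho/2)$-replicable routine that makes at most $S/\eps^2$ pulls in expectation and returns $\wh a\in A$ with $\E[\mu_{\wh a}]\ge\mu(A)-\eps$.
\end{definition}

\begin{algorithm}[ht]
\caption{Filter, Select, Commit (Theorems~\ref{thm:minimax}, \ref{thm:finite} and \ref{thm:infinite})}\label{alg:fs}
\begin{algorithmic}[1]
\State \texttt{Input:} $\calA$, $T$, $\rho$, a filter of cost $F$, a selector of cost $S$
\State $\eps_*\gets(FS)^{1/4}/\sqrt{\rho T}$, \ $\tau_*\gets\eps_*\sqrt{F/(\rho^2S)}$
\State $\tau\gets\min\{\tau_*,1\}$, \ $\eps\gets(\tau S/T)^{1/3}$, \ $L\gets\lfloor\log_2(1/\tau)\rfloor$, \ $A_1\gets\calA$
\If{$\eps>1$} play a fixed arm in every round and stop
\EndIf
\For{$\ell=1$ \textbf{to} $L$}
\State $A_{\ell+1}\gets\texttt{Filter}\big(A_\ell,\ 2^{-\ell},\ \alpha=\frac\rho{16}2^{-(L-\ell)/4},\ \delta=4^{-(L-\ell)}\big)$
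\EndFor
\State $\wh a\gets\texttt{Selector}(A_{L+1},\eps)$
\State Play $\wh a$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Reduction]\label{prop:reduction}
If $F\le d^2\rho^2S$, then Algorithm~\ref{alg:fs} is $\rho$-replicable and
\[
\E[R_T]\le C\min\big\{T,\ S^{1/3}T^{2/3},\ (FS)^{1/4}\sqrt{T/\rho}\big\}.
\]
\end{proposition}

\begin{lemma}[MAB Routines]\label{lem:mab}
For $K$ arms with rewards in $[0,1]$, there are a filter of cost $O(K^2)$ and a selector of cost $O(K(\rho^{-2}+\log K))$.
\end{lemma}

These two results are proved in Appendices~\ref{app:reduction} and~\ref{app:mab}. The selector subtracts a random penalty from each arm and samples an arm more often when its penalty is small. Each estimation error then acts as a small relative change in a penalty. This is why $\log K$ and $\rho^{-2}$ are added rather than multiplied.

\begin{theorem}\label{thm:minimax}
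Let $K,T\ge2$ and $\rho\in(0,1]$, and put $\lambda=\rho^{-2}+\log K$ and
\[
\mathcal R=\min\Big\{T,\ (K\lambda)^{1/3}T^{2/3},\ K^{3/4}\lambda^{1/4}\sqrt{T/\rho}\Big\}.
\]
Algorithm~\ref{alg:fs} with the routines of Lemma~\ref{lem:mab} is $\rho$-replicable and has $\E[R_T]\le C\mathcal R$ on every instance. If $\rho\le1/128$, every $\rho$-replicable algorithm has $\E[R_T]\ge c\mathcal R$ on some Bernoulli instance.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. When $\rho^2\log K\le1$, there are three regimes, up to constants. The minimax regret is linear until $T=K/\rho^2$. It is $(K/\rho^2)^{1/3}T^{2/3}$ until $T=K^{5/2}/\rho^2$, and in this range it is optimal to skip elimination altogether. From then on it is $K^{3/4}\sqrt T/\rho$.

\section{Replicable Linear Bandits}\label{sec:linear}

We use the linear model of \cite{EKKKMV}. A known action set $\calA$ and an unknown parameter $\theta^\star$ lie in the unit ball of $\reals^d$. The reward in round $t$ is $\ip{a_t}{\theta^\star}+\eta_t$, where the $\eta_t$ are independent, centered and $1$-subgaussian. Regret is measured against $\sup_{a\in\calA}\ip a{\theta^\star}$.

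\subsection{Finitely Many Actions}

We explore with the following design, which is a volumetric spanner \cite{HK,BMV}. A proof is included in Appendix~\ref{app:design} for completeness.

\begin{lemma}[Design]\label{lem:design}
If a finite set $A$ spans $\reals^r$, there are $b_1,\dots,b_{2r}\in A$, not necessarily distinct, such that $V=\sum_jb_jb_j^\top$ is invertible and $a^\top V^{-1}a\le1$ for all $a\in A$.
\end{lemma}

\begin{lemma}[Linear Routines]\label{lem:linear}
Suppose $\calA$ spans $\reals^d$ and has $K\ge2$ elements, and let $\kappa=\min\{d,\log K\}$. There are a filter of cost $O(d^2\kappa)$ and a selector of cost $O(d\kappa^2/\rho^2)$.
\end{lemma}

The routines are constructed in Appendix~\ref{app:linear}. Together with Propositions~\ref{prop:hard} and~\ref{prop:reduction} they give the following result, proved in Appendix~\ref{app:finite}.

\begin{theorem}\label{thm:finite}
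For every set of $K\ge2$ actions, $T\ge2$ and $\rho\in(0,1]$, Algorithm~\ref{alg:fs} with the routines of Lemma~\ref{lem:linear} is $\rho$-replicable and satisfies
\[
\E[R_T]\le C\,\frac{(d\min\{d,\log K\})^{3/4}\sqrt T}{\rho}.
\]
If $\rho\le1/128$ and $T\ge d^{7/2}/\rho^2$, there is a set of $d+1$ actions on which every $\rho$-replicable algorithm has worst-case expected regret at least $c\,d^{3/4}\sqrt T/\rho$.
\end{theorem}

\subsection{Arbitrary Action Sets}

The bound of Theorem~\ref{thm:finite} stops growing with $K$ once $\log K\ge d$. An infinite set can therefore be replaced by a fine net at no cost in the rate. The resulting bound is optimal.

\begin{theorem}\label{thm:infinite}
For every action set, $T\ge2$ and $\rho\in(0,1]$, some $\rho$-replicable algorithm satisfies
\[
\E[R_T]\le C\min\{T,\ d^{3/2}\sqrt T/\rho\}.
\]
Conversely, for $d\ge2$ there is a set of $e^{O(d)}$ actions on which, for all $T$ and $\rho\le1/128$, every $\rho$-replicable algorithm has worst-case expected regret at least $c\min\{T,d^{3/2}\sqrt T/\rho\}$.
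\end{theorem}

The proof is in Appendix~\ref{app:infinite}. The difficulty in the lower bound is that an algorithm may measure a few adaptively chosen directions very accurately. We project these directions out, separately for each action sequence, before applying Lemma~\ref{lem:smooth}.

\begin{remark}
Our algorithms perform correlated sampling over subsets of $[K]$ or over $\reals^d$, and we do not claim that they run in polynomial time. No such claim is made in \cite{DB} either. In contrast, the finite-arm algorithms of \cite{EKKKMV} are polynomial-time. Our lower bounds apply regardless of running time.
\end{remark}

\section{Conclusion and Future Directions}

We have found, up to absolute constants and for $\rho\le1/128$, the best multiple of $H_\Delta$ that a replicable algorithm can guarantee over long horizons, and the minimax regret of replicable multi-armed and linear bandits. Three questions remain. For linear bandits with $d<K\le e^{o(d)}$ actions, we have not determined whether the factor $(\log K)^{3/4}$ is needed. For instances with several optimal arms, we do not know whether the factor $K_0$ in Theorem~\ref{thm:gap} can be removed. Finally, we do not know whether polynomial-time algorithms can attain these rates.

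\newpage
\appendix

\section{The Proof of Theorem~\ref{thm:gap}}\label{app:gap}

An empirical leader has score zero and is never discarded, so the active set is never empty. Call a completed batch $\ell$ \emph{accurate} if $|\wh\mu_i-\mu_i|\le\eps_\ell/16$ for all $i\in A_\ell$. Given the past, Hoeffding's inequality shows that each estimate violates this bound with probability at most $2e^{-\beta(1)/128}$. An execution computes at most $T$ estimates, and $\beta(1)\ge C_0(\log T+\rho^{-2})$. For large $C_0$ we therefore have
\begin{equation}\label{eq:accurate}
\Pr[\text{some completed batch is inaccurate}]\le\frac{\rho}{4T}.
\end{equation}

Suppose that batch $\ell$ is accurate and that $A_\ell$ contains an optimal arm. Then $|\wh\Delta_i-\Delta_i|\le\eps_\ell/8$ on $A_\ell$. Since $\wh\Delta_i/2\le Y_i\le2\wh\Delta_i$, for every value of $Z$ and every $t\ge\eps_\ell$ we have
\[
\Delta_i\ge4t\ \Longrightarrow\ Y_i\ge t\ \Longrightarrow\ \Delta_i\ge t/4 .
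\]
Apply this with $t=\eps_\ell\sqrt{m_\ell/|B|}$ for nonempty $B\subseteq A_\ell$. Writing $\Delta$ for the vector of true gaps, we obtain
\begin{equation}\label{eq:sandwich}
\Heavy_{A_\ell}(\Delta,4\eps_\ell)\ \subseteq\ \Heavy_{A_\ell}(Y,\eps_\ell)\ \subseteq\ U_\ell:=\Heavy_{A_\ell}(\Delta,\eps_\ell/4).
\end{equation}
Almost surely, $D_\ell$ equals the middle set for some value of $Z$. No optimal arm belongs to $U_\ell$. By induction, all optimal arms stay active for as long as the batches are accurate.

\paragraph{The Risk of One Batch.}
Consider two executions. Let $G_\ell$ be the event that batches $1,\dots,\ell-1$ were accurate in both, that they discarded the same sets, and that batch $\ell$ fits within the horizon. Condition on a joint history before batch $\ell$ for which $G_\ell$ holds. This fixes $A_\ell$, $U_\ell$ and $u_\ell=|U_\ell|$.

Suppose batch $\ell$ is accurate in both executions. If $u_\ell=0$, neither discards anything. Otherwise, \eqref{eq:sandwich} shows that $\Heavy_{A_\ell}(Y,\eps_\ell)$ is the largest $\eps_\ell$-heavy set contained in $U_\ell$. It is thus a function of $(\log_2\wh\Delta_i+Z_i)_{i\in U_\ell}$, and the function is the same in both executions. For $i\in U_\ell$, both $\wh\Delta_i$ and $\wh\Delta_i'$ are at least $(\eps_\ell/8)\sqrt{m_\ell/u_\ell}$. Hence
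\[
|\log_2\wh\Delta_i-\log_2\wh\Delta_i'|\le\frac{12}{\eps_\ell}\sqrt{\frac{u_\ell}{m_\ell}}\,|\wh\Delta_i-\wh\Delta_i'|.
\]
By Proposition~\ref{prop:cs} and Lemma~\ref{lem:noise}(i), the probability over the seed that $D_\ell\ne D_\ell'$ is at most
\[
\frac{48}{\eps_\ell}\sqrt{\frac{u_\ell}{m_\ell}}\Big(\sum_{i\in U_\ell}(\wh\Delta_i-\wh\Delta_i')^2\Big)^{1/2}.
\]
We integrate this nonnegative bound over all rewards of the batch, accurate or not, and use Lemma~\ref{lem:noise}(ii). The conditional probability that both batches are accurate and $D_\ell\ne D_\ell'$ is at most
\[
\frac{48}{\eps_\ell}\sqrt{\frac{u_\ell}{m_\ell}}\sqrt{\frac{5u_\ell}{n_\ell}}\le108\,u_\ell\,g(m_\ell),\qquad g(m):=\frac1{\sqrt{m\beta(m)}}.
\]
Together with \eqref{eq:accurate}, this gives
\begin{equation}\label{eq:risk}
\Pr[\text{the action sequences differ}]\le\frac\rho2+108\,\E\sum_\ell\mathbf 1_{G_\ell}\,u_\ell\,g(m_\ell).
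\end{equation}

\paragraph{Summing the Risks.}
We bound the sum in \eqref{eq:risk} for each outcome. The events $G_\ell$ decrease with $\ell$. Let $L$ be the number of them that hold, and for this paragraph set $m_\ell=0$ when $\ell>L$. We claim that
\begin{equation}\label{eq:drop}
m_\ell-m_{\ell+6}\ge u_\ell/2\qquad\text{for all }\ell\le L.
\end{equation}
This is immediate if $\ell+6>L$. Otherwise, all batches up to $\ell+5$ are accurate. Let $B=U_\ell\cap A_{\ell+5}$. If $|B|\le u_\ell/2$, then at least $u_\ell/2$ arms have already left. If $|B|>u_\ell/2$, then every $i\in B$ satisfies
\[
\Delta_i\ge\frac{\eps_\ell}4\sqrt{\frac{m_\ell}{u_\ell}}\ge8\eps_{\ell+5}\sqrt{\frac{m_{\ell+5}}{2|B|}}\ge4\eps_{\ell+5}\sqrt{\frac{m_{\ell+5}}{|B|}},
\]
so $B\subseteq D_{\ell+5}$ by \eqref{eq:sandwich}. This proves \eqref{eq:drop}.

Since $g$ is decreasing, \eqref{eq:drop} gives $u_\ell g(m_\ell)\le2\sum_{m_{\ell+6}<j\le m_\ell}g(j)$. Each $j$ lies in at most six of these ranges. Therefore
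\[
\sum_{\ell\le L}u_\ell g(m_\ell)\le12\sum_{j=1}^Kg(j)\le\frac{12\rho}{\sqrt{C_0}}\sum_{j=1}^K\frac1{j\log^{3/2}(e^3K/j)}\le\frac{24\rho}{\sqrt{C_0}}.
\]
In the last step, the summands decrease with $j$, so their sum is at most $3^{-3/2}+\int_3^\infty y^{-3/2}dy<2$. For large $C_0$, the right side of \eqref{eq:risk} is at most $\rho$.

\paragraph{Regret.}
We may assume that some arm is suboptimal, so that $H_\Delta\ge1$. By \eqref{eq:accurate}, executions with an inaccurate batch contribute at most $1$ to the expected regret. Consider an execution in which all completed batches are accurate.

We first show that, for every batch $\ell$ that is started and every $1\le r\le m_\ell$,
\begin{equation}\label{eq:profile}
\text{the $r$-th largest gap in $A_\ell$ is at most }5\eps_\ell\sqrt{m_\ell/r}.
\end{equation}
This is trivial for $\ell=1$. For $\ell\ge2$, choose a possible score vector $Y$ of batch $\ell-1$ whose largest heavy set is $D_{\ell-1}$, and let $h=|D_{\ell-1}|$. The $r$-th largest score in $A_\ell$ is less than $\eps_{\ell-1}\sqrt{(m_\ell+h)/(r+h)}$. Otherwise, adding the $r$ highest-scoring survivors to $D_{\ell-1}$ would give a larger heavy set. Now $(m_\ell+h)/(r+h)\le m_\ell/r$ and $\Delta_i\le2Y_i+\eps_{\ell-1}/8$, which proves \eqref{eq:profile}.

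Summing \eqref{eq:profile} over $r$ gives $\sum_{i\in A_\ell}\Delta_i\le10\eps_\ell m_\ell$. Hence the regret of batch $\ell$ is at most
\begin{equation}\label{eq:batch}
20\,m_\ell\,\beta(m_\ell)/\eps_\ell .
\end{equation}
It is zero if $m_\ell=1$. If $m_\ell\ge2$, take $r=\lfloor m_\ell/2\rfloor\ge m_\ell/3$ in \eqref{eq:profile}. This shows that at least $J_\ell=\lceil m_\ell/2\rceil+1$ active arms have gap at most $9\eps_\ell$.

Suppose the optimal arm is unique. Since $\beta(j)/j$ is nonincreasing and $J_\ell\le m_\ell$,
\[
\sum_{j=2}^{J_\ell}\beta(j)\ge\frac{\beta(m_\ell)}{m_\ell}\sum_{j=2}^{J_\ell}j\ge\frac{m_\ell\beta(m_\ell)}8 .
\]
By \eqref{eq:batch}, the total regret is at most
\[
160\sum_{j=2}^K\beta(j)\sum_{\ell:\,9\eps_\ell\ge\Delta_{(j)}}\frac1{\eps_\ell}\le C\sum_{j=2}^K\frac{\beta(j)}{\Delta_{(j)}},
\]
as claimed.

Now suppose there are $K_0$ optimal arms. In a batch with $m_\ell>4K_0$, at least $m_\ell/4$ suboptimal arms have gap at most $9\eps_\ell$. Charging \eqref{eq:batch} to these arms bounds the regret of all such batches by $C\beta(K)H_\Delta$. In a batch with $m_\ell\le4K_0$, \eqref{eq:profile} with $r=1$ shows that every active arm has $\Delta_i\le10\sqrt{K_0}\,\eps_\ell$. A suboptimal arm $i$ is thus pulled at most $CK_0\beta(K)/\Delta_i^2$ times in these batches, and they contribute at most $CK_0\beta(K)H_\Delta$. \qed

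\section{The Proof of Proposition~\ref{prop:hard}}\label{app:hard}

We call the action $-e_i$ arm $i$, and the action $0$ arm $0$. When all coordinates of $\theta$ are positive, arm $0$ is optimal and arm $i$ has gap $\theta_i$. Write $\theta^{i\to x}$ for $\theta$ with its $i$-th coordinate replaced by $x$.

\paragraph{The Prior.}
Let $\omega(x)=\frac32\gamma^{-3/2}\sqrt x$ on $(0,\gamma)$. This is a probability density, and
\begin{equation}\label{eq:omega}
\int_0^\gamma\frac{\omega(x)}x\,dx=\frac3\gamma,\qquad\int_0^\gamma\frac{dx}{\omega(x)}=\frac{4\gamma^2}3,\qquad\int_0^\gamma x\,\omega(x)\,dx=\frac{3\gamma}5 .
\end{equation}
Under $\Pi$, the coordinates of $\theta$ are independent. Each equals $\eps$ with probability $\alpha=1/(2\sqrt k)$ and is otherwise drawn from $\omega$. Under $\Pi^+$, we draw $\theta\sim\Pi$ and a uniform $i\in[k]$, and use $\theta^{i\to-\eps}$. Arm $i$ is then the unique optimal arm, and all other gaps are at least $\eps$.

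The prior is $(\Pi+\Pi^+)/2$. Under $\Pi$, the mean of $H_\Delta$ is at most $3k/\gamma+k\alpha/\eps$. Passing to $\Pi^+$ adds at most $1/\eps$. This gives the stated bound on $\E[H_\Delta]$.

Let $c_0=10^{-6}$ and define the real number
\[
N=\min\left\{\frac{c_0\lambda}{\eps^2},\ \frac{c_0k}{\rho^2\gamma^2},\ \frac T2\right\}.
\]
Assume that the average regret under $\Pi^+$ is at most $T\eps/100$, since otherwise we are done. We will show that the average regret under $\Pi$ is at least $kN\gamma/30$. This suffices, because $kT\gamma\ge T\eps$.

Let $N_i(s)$ count the pulls of arm $i$ in $s$, so that $V_s$ is diagonal with entries $N_i(s)$. With $q$ from Lemma~\ref{lem:smooth}, define
\[
f_i(\theta)=\sum_{s:N_i(s)\le N}q_\theta(s),\qquad h_i(\theta)=\sum_{s:N_i(s)\le N}P_\theta(s),
\]
and their averages
\[
\bar f(x)=\frac1k\sum_{i=1}^k\E_{\theta\sim\Pi}f_i(\theta^{i\to x}),\qquad\bar h(x)=\frac1k\sum_{i=1}^k\E_{\theta\sim\Pi}h_i(\theta^{i\to x}).
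\]
At $\theta^{i\to-\eps}$, a sequence with $N_i\le N\le T/2$ has regret at least $T\eps/2$. Our assumption therefore gives
\begin{equation}\label{eq:raised}
\bar h(-\eps)\le1/50 .
\end{equation}

\paragraph{Step 1: A Joint Derivative Bound.}
Fix $\theta$, put $y_i=\partial_if_i(\theta)$, and take $v_s=\sum_{i:N_i(s)\le N}y_ie_i$. Then $\|v_s\|_{V_s}\le\sqrt N\|y\|_2$ and $\sum_s\ip{\nabla q_\theta(s)}{v_s}=\|y\|_2^2$. Lemma~\ref{lem:smooth}(ii) yields
\begin{equation}\label{eq:joint}
\sum_{i=1}^k(\partial_if_i(\theta))^2\le900\rho^2N .
\end{equation}

\paragraph{Step 2: Arms with Gap $\eps$ Are Pulled Often.}
We show that $\bar f(\eps)\le1/4$.

Suppose first that $\log K\le\rho^{-2}$, so that $N\le2c_0/(\rho\eps)^2$. By \eqref{eq:joint}, $|\bar f'|\le30\rho\sqrt N$. Since $f_i\le2h_i$, inequality \eqref{eq:raised} gives
\[
\bar f(\eps)\le2\bar h(-\eps)+60\eps\rho\sqrt N\le\frac1{25}+60\sqrt{2c_0}\le\frac14 .
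\]

Suppose now that $\log K>\rho^{-2}\ge128^2$, so that $N\le2c_0\log(K)/\eps^2$. Here we use the construction of $q$ in Appendix~\ref{app:smooth}, and its notation $p_\xi$, $Q_{s,\theta}$, $E_{s,\xi}$ and $\phi$. Fix $\theta$ and the seed $\xi$, and let $I=\{i:\theta_i=\eps\}$. Suppose that some sequence $s$, necessarily unique, has $p_\xi(s;\theta)>1/2$. Let $J=\{i\in I:N_i(s)\le N\}$.

For $i\in J$, let $L_i$ be the density of $Q_{s,\theta^{i\to-\eps}}$ with respect to $Q_{s,\theta}$. It depends only on the rewards of arm $i$, so the $L_i$ are independent with mean $1$ under $Q_{s,\theta}$. The likelihood ratio of a single reward has second moment at most $1+\frac{16}3(2\eps)^2$ in the Bernoulli model, and $e^{4\eps^2}$ in the Gaussian model. Thus $\E L_i^2\le e^{22\eps^2N}\le K^{44c_0}\le k^{1/4}$. By Cauchy--Schwarz,
\[
\sum_{i\in J}p_\xi(s;\theta^{i\to-\eps})=|J|\,p_\xi(s;\theta)+\E\Big[\mathbf 1_{E_{s,\xi}}\sum_{i\in J}(L_i-1)\Big]\ge\frac{|J|}2-k^{1/8}\sqrt{|I|}.
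\]
It follows that
\[
\sum_{i\in I}\ \sum_{s':N_i(s')\le N}\phi(p_\xi(s';\theta))\le2\sum_{i\in I}\ \sum_{s':N_i(s')\le N}p_\xi(s';\theta^{i\to-\eps})+2k^{1/8}\sqrt{|I|},
\]
because the left side is at most $|J|$. If no such $s$ exists, the left side is zero and the inequality still holds. Average it over $\xi$ and $\theta\sim\Pi$. By the independence of the coordinates and $\E\sqrt{|I|}\le\sqrt{k\alpha}$,
\[
k\alpha\,\bar f(\eps)\le2k\alpha\,\bar h(-\eps)+2k^{1/8}\sqrt{k\alpha}.
\]
Since $k\alpha=\sqrt k/2$ and $\log K>128^2$, we conclude that $\bar f(\eps)\le1/25+2\sqrt2\,k^{-1/8}\le1/4$.

\paragraph{Step 3: So Are Arms with Larger Gaps.}
Each marginal of $\Pi$ dominates the measure $\frac12\omega(x)dx$. Jensen's inequality and \eqref{eq:joint} therefore give
\[
\int_0^\gamma\bar f'(x)^2\omega(x)\,dx\le\frac2k\,\E_{\theta\sim\Pi}\sum_i(\partial_if_i(\theta))^2\le\frac{1800\rho^2N}k\le\frac{1800c_0}{\gamma^2}.
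\]
By Cauchy--Schwarz and \eqref{eq:omega}, $\int_0^\gamma|\bar f'|\le\sqrt{2400c_0}\le1/4$. With Step 2, this shows that $\bar f\le1/2$ on all of $(0,\gamma]$.

Lemma~\ref{lem:smooth}(i) gives $1-h_i\ge(1-4\rho-f_i)/2$, so $1-\bar h\ge1/8$ on $(0,\gamma]$. The average regret under $\Pi$ is thus at least
\[
N\sum_i\E_{\theta\sim\Pi}\big[\theta_i(1-h_i(\theta))\big]\ge\frac{kN}2\int_0^\gamma x\,(1-\bar h(x))\,\omega(x)\,dx\ge\frac{kN\gamma}{30}.
\]
This completes the proof. \qed

\section{The Proof of Theorem~\ref{thm:gaplower}}\label{app:gaplower}

Let $\Gamma$ be the supremum of $\E[R_T]/H_\Delta$ over Bernoulli instances with a unique optimal arm. It suffices to show that $\Gamma\ge cK/\rho^2$ and $\Gamma\ge c\log T$.

Apply Proposition~\ref{prop:hard} with $\gamma=1/5$ and $\eps=\gamma/\sqrt k$. Since $T\ge k^{5/2}/\rho^2$, each of the three terms is at least $k^2/(5\rho^2)$. The prior mean of $H_\Delta$ is at most $25k$. Hence $25k\Gamma\ge ck^2/\rho^2$, which is the first inequality.

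The second is classical and does not use replicability. Consider the means $(1/2,1/4,\dots,1/4)$, for which $H_\Delta=4k$. Some suboptimal arm $i$ is pulled at most $16\Gamma$ times in expectation. Raise its mean to $3/4$. The new instance also has $H_\Delta\le4k$. The relative entropy between the two laws of the history is at most $16\Gamma\cdot\frac12\log3\le9\Gamma$.

Pulling arm $i$ more than $T/2$ times costs at least $T/8$ in the first instance. Not doing so costs at least $T/8$ in the second. The Bretagnolle--Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ \cite[Theorem 14.2]{LS} now gives $8K\Gamma\ge\frac T{16}e^{-9\Gamma}$. Since $T\ge128^2K^2$, we obtain $e^{10\Gamma}\ge T/(128K)\ge\sqrt T$. \qed

\section{The Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}

The definitions of $\eps_*$ and $\tau_*$ give
\begin{equation}\label{eq:balance}
\frac F{\rho^2\tau_*}=\frac{\tau_*S}{\eps_*^2}=T\eps_* .
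\end{equation}
In particular $\eps_*=(\tau_*S/T)^{1/3}$, and hence
\[
T\eps=\min\big\{S^{1/3}T^{2/3},\ (FS)^{1/4}\sqrt{T/\rho}\big\}.
\]
If $\eps>1$, the claim holds because the regret is at most $2T$. Assume $\eps\le1$. We must show that $\E[R_T]\le CT\eps$. For the analysis we let every routine run to completion, since stopping at time $T$ cannot increase the regret or create a disagreement.

As long as two executions have produced the same outputs, they call the next routine on the same input with the same fresh seed, and so they pull the same arms. The probability that they ever differ is at most $\frac\rho{16}\sum_{j\ge0}2^{-j/4}+\frac\rho2\le\rho$.

Let $1\le\ell\le L+1$. If the first $\ell-1$ filters succeed, then $A_\ell$ contains an optimal arm and all its gaps are at most $4\cdot2^{-\ell}$. Every later pull lies in $A_\ell$, whatever happens afterwards. We divide the regret into three parts. The first two occur only if $L\ge1$, in which case $\tau=\tau_*$ and $\eps=\eps_*$. We write $j=L-\ell$ and use $\tau\le2^{-L}<2\tau$.

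\emph{Filters not preceded by a failure.} Their total regret is at most
\[
\sum_{\ell=1}^L4\cdot2^{-\ell}\cdot\frac{256\,F\,(1+2j)\,2^{j/2}\,4^\ell}{\rho^2}\le\frac{CF2^L}{\rho^2}\sum_{j\ge0}(1+2j)2^{-j/2}\le\frac{CF}{\rho^2\tau_*}=CT\eps .
\]

\emph{Rounds after the first failure.} Their expected regret is at most
\[
\sum_{\ell=1}^L\frac{4^{-j}}d\cdot4\cdot2^{-\ell}\,T\le\frac{CT\tau_*}d\le CT\eps ,
\]
where the last step uses $F\le d^2\rho^2S$.

\emph{Selection and commitment when no filter fails.} The selector has expected regret at most $4\cdot2^{-L-1}S/\eps^2\le4\tau S/\eps^2=4T\eps$. Playing $\wh a$ afterwards has expected regret at most $T\eps$. \qed

\section{The Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

For the upper bound, apply Proposition~\ref{prop:reduction} with $d=K$, $F=CK^2$ and $S=CK\lambda$, using the same large constant $C$ in both. Lemma~\ref{lem:mab} supplies the routines. The condition $F\le d^2\rho^2S$ holds because $\rho^2\lambda\ge1$.

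For the lower bound, let $k=K-1$. Define $\eps_*$, $\tau_*$ and $\tau$ as in Algorithm~\ref{alg:fs}, now with $F=k^2$ and $S=k\lambda$. Put $\bar\eps=\min\{1,(\tau S/T)^{1/3}\}$. Then $\bar\eps\le\eps_*$ and $T\bar\eps\ge\mathcal R/2$. Since $\rho^2\lambda\le1+\log K\le2k$, we have $\eps_*\le\sqrt2\,\tau_*$, and hence $\bar\eps\le\sqrt2\,\tau$.

We may therefore apply Proposition~\ref{prop:hard} with $\gamma=\tau/5$ and $\eps=\bar\eps/10$. By the definition of $\bar\eps$ and by \eqref{eq:balance}, its three terms satisfy
\[
\frac{k\lambda\gamma}{\eps^2}\ge\frac{S\tau}{\bar\eps^2}\ge T\bar\eps,\qquad\frac{k^2}{\rho^2\gamma}\ge\frac F{\rho^2\tau_*}=T\eps_*\ge T\bar\eps,\qquad T\eps=\frac{T\bar\eps}{10}.
\]
Some Bernoulli instance thus has expected regret at least $c\mathcal R$. \qed

\section{The Proof of Theorem~\ref{thm:finite}}\label{app:finite}

We may assume that $\calA$ spans $\reals^d$, since restricting to its span only lowers the dimension. By Lemma~\ref{lem:linear}, we may take $F=Cd^2\kappa$ and $S=2Cd\kappa^2/\rho^2$. As $\kappa\ge\log2$, we have $F\le d^2\rho^2S$. Proposition~\ref{prop:reduction} gives expected regret $O((FS)^{1/4}\sqrt{T/\rho})=O((d\kappa)^{3/4}\sqrt T/\rho)$.

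For the lower bound, apply Proposition~\ref{prop:hard} in the Gaussian model with $k=d$, $\gamma=d^{5/4}/(5\rho\sqrt T)$ and $\eps=\gamma/\sqrt d$. The assumption on $T$ gives $\gamma\le1/(5\sqrt d)$, so $[-\gamma,\gamma]^d$ lies in the open unit ball. Each of the three terms is at least $d^{3/4}\sqrt T/(5\rho)$. \qed

\section{The Proof of Theorem~\ref{thm:infinite}}\label{app:infinite}

\paragraph{Upper Bound.}
Fix a finite $(1/T)$-net of $\calA$ contained in $\calA$. Playing only the net adds at most $1$ to the regret. If the net has one point, play it. Otherwise, Theorem~\ref{thm:finite} gives regret $Cd^{3/2}\sqrt T/\rho$, whatever the size of the net. The bound $2T$ always holds.

\paragraph{Lower Bound.}
Let $\calA$ be a $(1/5200)$-net of the unit sphere with $e^{O(d)}$ points, and use the Gaussian model on the open unit ball. Put
\[
r=\min\left\{\frac12,\ \frac{d^{3/2}}{1000\rho\sqrt T}\right\},
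\]
and let the parameter be $\theta=(r/\sqrt d)Z$, so that $\|\theta\|_2\le r$. Its density $\omega$ is continuously differentiable and vanishes on the boundary of its supporting cube. Since $\int\psi'^2/\psi=\pi^2$, we have $\E\|\nabla\log\omega(\theta)\|_2^2=\pi^2d^2/r^2$.

For a sequence $s$, let $\bar a_s=\frac1T\sum_ta_t$. The trace of $V_s$ is $T$, so at most $d/4$ of its eigenvalues exceed $4T/d$. Let $M_s$ be the orthogonal projection onto the vectors orthogonal both to the corresponding eigenvectors and to $\bar a_s$. Then
\begin{equation}\label{eq:proj}
\operatorname{tr}M_s\ge\frac{3d}4-1\ge\frac d4,\qquad\|M_s\theta\|_{V_s}\le2r\sqrt{T/d}.
\end{equation}
Moreover, $M_s\bar a_s=0$ and $\|\bar a_s\|_2\le1$, so
\begin{equation}\label{eq:loss}
\|M_s\theta\|_2^2\le\big\|\theta-\|\theta\|_2\,\bar a_s\big\|_2^2\le2r\big(\|\theta\|_2-\ip{\bar a_s}\theta\big).
\end{equation}

Take $q$ from Lemma~\ref{lem:smooth}. The vector field $\theta\mapsto\omega(\theta)q_\theta(s)M_s\theta$ vanishes on the boundary of the cube, so its divergence integrates to zero. Summing over $s$ gives
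\[
\E\sum_sq_\theta(s)\operatorname{tr}M_s=-\E\sum_s\ip{\nabla q_\theta(s)}{M_s\theta}-\E\sum_sq_\theta(s)\ip{\nabla\log\omega(\theta)}{M_s\theta}.
\]
By Lemma~\ref{lem:smooth} and \eqref{eq:proj}, the left side is at least $(1-4\rho)d/4\ge3d/16$. The first term on the right is at most $60\rho r\sqrt{T/d}\le d/16$. We bound the second term by Cauchy--Schwarz, using $\sum_sq_\theta(s)\le1$, and obtain
\[
\frac d8\le\frac{\pi d}r\Big(\E\sum_sq_\theta(s)\|M_s\theta\|_2^2\Big)^{1/2}.
\]
Combining this with $q_\theta\le2P_\theta$ and \eqref{eq:loss} yields
\[
\E\sum_sP_\theta(s)\big(\|\theta\|_2-\ip{\bar a_s}\theta\big)\ge\frac r{256\pi^2}\ge\frac r{2600}.
\]
Finally, $\max_{a\in\calA}\ip a\theta\ge\|\theta\|_2-r/5200$. The regret averaged over $\theta$ is therefore at least $Tr/5200$, which is the claimed bound. \qed

\section{Deferred Lemmata}

\subsection{The Proof of Lemma~\ref{lem:noise}}\label{app:noise}

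(i) The function $\sqrt\psi$, extended by zero, is absolutely continuous on $\reals$, and its derivative has $L^2$ norm $\pi/2$. Translating it by $t$ therefore moves it by at most $\pi|t|/2$ in $L^2$. The squared Hellinger distance $\mathsf H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ is subadditive over product measures, and $\TV\le\mathsf H$. Hence $\TV(y+Z,y'+Z)\le\frac\pi2\|y-y'\|_2$.

(ii) Let $M=\max_{j\in A}\wh\mu_j$, and let $M^{(t)}$ be its value after the $t$-th reward of the batch is resampled. The Efron--Stein inequality states that $\Var M\le\sum_t\E(M-M^{(t)})_+^2$. For a given sample, fix an arm that attains the maximum. Resampling can lower $M$ only if the reward is one of the $n$ rewards of that arm, and then by at most $1/n$. Thus $\Var M\le1/n$. Since $\Var\wh\mu_i\le1/(4n)$, we get $\Var\wh\Delta_i\le9/(4n)$. Finally, $\E(\wh\Delta_i-\wh\Delta_i')^2=2\Var\wh\Delta_i\le5/n$. \qed

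\subsection{The Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

For $s=(a_1,\dots,a_T)$, let $Q_{s,\theta}$ be the product law of the rewards obtained by playing $s$ non-adaptively. Let $E_{s,\xi}$ be the set of reward sequences $(r_1,\dots,r_T)$ such that $\mathbb A(a_1,r_1,\dots,a_{t-1},r_{t-1};\xi)=a_t$ for all $t$. This set does not depend on $\theta$. Given the seed $\xi$, the algorithm plays $s$ with probability
\[
p_\xi(s;\theta)=Q_{s,\theta}(E_{s,\xi}).
\]
This function is smooth in $\theta$. Its derivative in direction $v$ is the covariance under $Q_{s,\theta}$ of $\mathbf 1_{E_{s,\xi}}$ with the score in direction $v$. In both models, that score has variance at most $\frac{16}3\|v\|_{V_s}^2$, while the indicator has variance at most $1/4$. Hence
\begin{equation}\label{eq:score}
|\ip{\nabla p_\xi(s;\theta)}v|\le\tfrac54\|v\|_{V_s}.
\end{equation}

Fix a continuously differentiable function $\phi$ that equals $0$ on $[0,1/2]$, equals $1$ on $[3/4,1]$, and satisfies $0\le\phi'\le6$. Define
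\[
q_\theta(s)=\E_\xi\,\phi(p_\xi(s;\theta)).
\]
By \eqref{eq:score} and dominated convergence, $q_\theta(s)$ is continuously differentiable, and we may differentiate under the expectation. Since $\phi(x)\le2x$, we have $q_\theta\le2P_\theta$.

Fix $\theta$, and call a seed \emph{split} if $\max_sp_\xi(s;\theta)<3/4$. Two executions with a split seed differ with probability $1-\sum_sp_\xi(s;\theta)^2>1/4$. By replicability, the seed is split with probability at most $4\rho$.

For any seed, at most one sequence has $p_\xi(s;\theta)>1/2$. So $\sum_s\phi(p_\xi(s;\theta))$ is at most $1$, and it equals $1$ unless the seed is split. This proves (i). Likewise, $\phi'(p_\xi(s;\theta))$ is nonzero for at most one $s$, and for none unless the seed is split. With \eqref{eq:score},
\[
\sum_s|\ip{\nabla q_\theta(s)}{v_s}|\le4\rho\cdot6\cdot\tfrac54\max_s\|v_s\|_{V_s},
\]
which is (ii). \qed

\subsection{The Proof of Lemma~\ref{lem:mab}}\label{app:mab}

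\paragraph{The Filter.}
Pull each arm of $A$ exactly $n=\lceil CK\log(e/\delta)/(\alpha\eps)^2\rceil$ times. Use $\CS$ to draw $A'$ from the law, over $Z$, of
\[
\{i\in A:\ \wh\Delta_i+\eps Z_i/4\le\eps/2\}.
\]
This set always contains an empirical leader. By Hoeffding's inequality, all empirical means are within $\eps/8$ of the truth, except with probability $2Ke^{-n\eps^2/32}\le\delta/K$. When they are, a best arm of $A$ has $\wh\Delta_i\le\eps/4$ and is kept. Every kept arm has $\wh\Delta_i\le3\eps/4$, and hence mean at least $\mu(A)-\eps$. By Proposition~\ref{prop:cs} and Lemma~\ref{lem:noise}, two runs disagree with probability at most $(16/\eps)\sqrt{5K/n}\le\alpha$. The cost is $O(K^2)$.

\paragraph{The Selector.}
Assume $|A|\ge2$, and let $\Lambda=C(\rho^{-2}+\log K)$ with $C$ large. From the seed, draw independent $x_i\in(0,1]$, $i\in A$, with distribution function $\Phi(t)=\min\{1,t_+^3\}$. Pull arm $i$ exactly $\lceil\Lambda/(\eps x_i)^2\rceil$ times and return
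\[
\wh a\in\arg\max_{i\in A}\ (\wh\mu_i-\eps x_i).
\]
Since $\E x_i^{-2}=3$, the expected number of pulls is at most $4K\Lambda/\eps^2$.

Consider two runs, and let $W_i$ be the larger of their two values of $|\wh\mu_i-\mu_i|/(\eps x_i)$. Given $x$, the $W_i$ are independent, and Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
\Pr[W_i>t\mid x]\le\min\{1,4e^{-2\Lambda t^2}\}\qquad(t\ge0).
\end{equation}
It follows that $\E\max_iW_i\le1/2$ for large $C$. As $\mu(A)-\mu_{\wh a}\le\eps+2\eps\max_iW_i$, the expected loss is at most $2\eps$. Running the procedure with $\eps/2$ gives the required accuracy at cost $O(K\Lambda)$.

It remains to prove replicability. Put $b_i=-\mu_i/\eps$. Each run minimizes $x_i-\wh\mu_i/\eps$, which lies between $b_i+x_i(1-W_i)$ and $b_i+x_i(1+W_i)$. For a vector $u\ge0$, define
\[
M_i(u)=\min_{j\ne i}\{b_j+x_j(1-u_j)\},\qquad E_i(u)=\{b_i+x_i(1+u_i)<M_i(u)\}.
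\]
On $E_i(W)$, both runs return $i$. The events $E_i(u)$ are disjoint, and they shrink as $u$ increases.

Let the $V_i$ be i.i.d.\ and independent of $x$, with tail equal to the right side of \eqref{eq:tail}. Let $u_i=\min\{V_i,1/2\}$. Given $x$, the vector $V$ stochastically dominates $W$. Therefore
\begin{equation}\label{eq:agree}
\Pr[\text{the runs agree}]\ge\Pr\Big[\bigcup_iE_i(V)\Big]\ge\sum_i\Pr[E_i(u)]-4Ke^{-\Lambda/2}.
\end{equation}

For each $i$, the variables $x_i$, $u_i$ and $M_i=M_i(u)$ are independent. For all real $t$, we have $\Phi(zt)\ge z^3\Phi(t)$ when $0<z\le1$, and $\Phi(zt)\le z^3\Phi(t)$ when $z\ge1$. Let $p_i=\E\Phi(M_i-b_i)$, and let $u_0$ have the common law of the $u_i$. Then
\begin{align*}
\Pr[E_i(u)]&=\E\,\Phi\Big(\frac{M_i-b_i}{1+u_i}\Big)\ge p_i\,\E(1+u_0)^{-3},\\
\Pr[b_i+x_i(1-u_i)<M_i]&=\E\,\Phi\Big(\frac{M_i-b_i}{1-u_i}\Big)\le p_i\,\E(1-u_0)^{-3}.
\end{align*}
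The probabilities in the second line sum to $1$, because $b_i+x_i(1-u_i)$ almost surely has a unique minimizer. On $[0,1/2]$ we have $(1+z)^{-3}\ge1-3z$ and $(1-z)^{-3}\le1+14z$. Hence
\[
\sum_i\Pr[E_i(u)]\ge\frac{\E(1+u_0)^{-3}}{\E(1-u_0)^{-3}}\ge1-17\,\E u_0\ge1-\frac{51}{\sqrt\Lambda},
\]
where we used $\E u_0\le\int_0^\infty4e^{-2\Lambda t^2}dt\le3/\sqrt\Lambda$. By \eqref{eq:agree}, the runs disagree with probability at most $51/\sqrt\Lambda+4Ke^{-\Lambda/2}\le\rho/2$. \qed

\subsection{The Proof of Lemma~\ref{lem:design}}\label{app:design}

Choose $b_1,\dots,b_{2r}\in A$ to maximize $\det V$. The maximum is positive because $A$ spans $\reals^r$. Fix $a\in A$, and let $W=V+aa^\top$ and $h(b)=b^\top W^{-1}b$. The $2r+1$ numbers $h(a),h(b_1),\dots,h(b_{2r})$ sum to $r$. Since $\det(W-bb^\top)=(1-h(b))\det W$, maximality implies that $h(a)$ is the smallest of them. Thus $h(a)<1/2$. By the Sherman--Morrison formula, $h(a)=y/(1+y)$ with $y=a^\top V^{-1}a$. Hence $y<1$. \qed

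\subsection{The Proof of Lemma~\ref{lem:linear}}\label{app:linear}

Assume $|A|\ge2$, and let $r\le d$ be the dimension of its span. Within this span, choose the design of Lemma~\ref{lem:design} by a deterministic rule, and change coordinates so that $V=I_r$. Then $\|a\|_2\le1$ and $\mu_a=\ip a\theta$ for all $a\in A$, for some $\theta\in\reals^r$.

Both routines pull each $b_j$ exactly $n$ times, for a total of at most $2dn$ pulls. They compute $\wh\theta=\sum_j\bar r_jb_j$, where $\bar r_j$ is the average of these $n$ rewards. For every $v$, the variable $\ip v{\wh\theta-\theta}$ is centered and subgaussian with variance proxy $\sum_j\ip v{b_j}^2/n=\|v\|_2^2/n$.

\paragraph{The Filter.}
Let $\sigma^2=2d/(n\alpha^2)$ and $\wt\theta=\CS(N(\wh\theta,\sigma^2I_r))$. By Pinsker's inequality, the Gaussians of two runs are at total variation distance at most $\|\wh\theta-\wh\theta'\|_2/(2\sigma)$. Therefore
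\[
\Pr[\wt\theta\ne\wt\theta']\le\E\|\wh\theta-\wh\theta'\|_2/\sigma\le\sqrt{2d/n}\big/\sigma=\alpha .
\]
In every unit direction, $\wt\theta-\theta$ is subgaussian with variance proxy $\sigma^2+1/n\le2\sigma^2$. Take a union bound over $A$ if $\kappa=\log K$. If $\kappa=d$, take it over a $\frac12$-net of the unit sphere with at most $5^d$ points. In both cases,
\begin{equation}\label{eq:uniform}
\Pr\Big[\max_{a\in A}|\ip a{\wt\theta-\theta}|>C\sigma\sqrt{\kappa+t}\Big]\le e^{-t}\qquad(t\ge0).
\end{equation}
Since $\calA$ spans $\reals^d$, we have $K\ge d$, and so $\log d\le\kappa$. Choose $n=\lceil Cd\kappa\log(e/\delta)/(\alpha\eps)^2\rceil$ and $t=\log(d/\delta)$. Then the maximum in \eqref{eq:uniform} is at most $\eps/4$ with probability at least $1-\delta/d$. On this event, the output
\[
A'=\Big\{a\in A:\ \ip a{\wt\theta}\ge\max_{b\in A}\ip b{\wt\theta}-\eps/2\Big\}
\]
is a success. The cost is $O(d^2\kappa)$.

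\paragraph{The Selector When $\kappa=d$.}
Compute $\wt\theta$ as above with $\alpha=\rho/2$ and $n=\lceil Cd^2/(\rho\eps)^2\rceil$. Return the first maximizer of $\ip a{\wt\theta}$ in $A$. By \eqref{eq:uniform}, the expected loss is $O(\sigma\sqrt d)$, which is at most $\eps$ for large $C$. The cost is $O(d^3/\rho^2)$.

\paragraph{The Selector When $\kappa=\log K$.}
Let $\eta=2\log(K)/\eps$ and $n=\lceil C\eta^2/\rho^2\rceil$. For a vector $v$, let $p_v(a)\propto\exp(\eta\ip av)$ on $A$. Return $\CS(p_{\wh\theta})$.

The entropy of $p_{\wh\theta}$ is at most $\log K$. So the mean of $\ip a{\wh\theta}$ under $p_{\wh\theta}$ is within $\log(K)/\eta=\eps/2$ of its maximum over $A$. The expected loss is thus at most
\[
\frac\eps2+2\,\E\max_{a\in A}|\ip a{\wh\theta-\theta}|\le\frac\eps2+2\sqrt{\frac{2\log(2K)}n}\le\eps .
\]

For replicability, put $X_a=\eta\ip a{\wh\theta-\theta}$ and $G=\sum_ap_\theta(a)e^{X_a}$, so that $p_{\wh\theta}(a)=p_\theta(a)e^{X_a}/G$. By the triangle inequality,
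\[
2\TV(p_{\wh\theta},p_\theta)\le|G-1|+\sum_ap_\theta(a)|e^{X_a}-1|\le2\sum_ap_\theta(a)|e^{X_a}-1| .
\]
Since $\E e^{X_a}\ge1$ and $\E e^{2X_a}\le e^{2\eta^2/n}$, we have $\E(e^{X_a}-1)^2\le e^{2\eta^2/n}-1$. By Proposition~\ref{prop:cs}, two runs disagree with probability at most $4(e^{2\eta^2/n}-1)^{1/2}\le\rho/2$. The cost is $O(d\log^2(K)/\rho^2)$. \qed

\end{document}
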